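# The Iteration Count of Regularized Hard Thresholding Pursuit: Sharp Worst-Case Oscillation and Hardness of Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized hard thresholding pursuit (RHTP) inserts the gradient of a decomposable regularizer into the support selection step of hard thresholding pursuit (HTP), with the aim of saving iterations. In this paper we study how the actual number of iterations depends on the regularizer. We assume noiseless $K$-sparse signals in $\mathbb R^n$, zero initialization, a small restricted isometry constant, and a step size below one minus the largest curvature of the regularizer. We fix an even $\mathcal C^3$ penalty with nonzero curvature at the origin and vary its weight. On suitable instances, regularization turns $K$ iterations into 2, or 2 into $K$. For $n\ge K^2$, the largest number of jumps of the iteration count on one instance, as a function of the weight, is shown to be $K^{(1-\ln K/\ln n+o(1))K}$. In the same range, the pseudo-dimension of tuning the weight is found up to a factor $1+o(1)$. It is also shown to be NP-hard to distinguish instances on which some weight needs at most $K^\epsilon$ iterations from instances on which every admissible regularizer needs $K$. The lower bounds use specially constructed matrices whose restricted isometry constants can be arbitrarily small.

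**Index Terms.** Compressed sensing, hard thresholding pursuit, regularization path, lower bounds, parameter tuning.

## I. Introduction

Compressed sensing asks for a $K$-sparse vector $x^\star\in\mathbb R^n$ given the measurements $y=\Phi x^\star\in\mathbb R^m$. When $\Phi$ has the restricted isometry property (RIP), both convex programming and greedy algorithms solve this problem [1]. One of the greedy algorithms is Foucart's hard thresholding pursuit (HTP) [2], which alternates between selecting $K$ indices and solving a least squares problem on them. Bouchot, Foucart and Hitczenko [3] proved that it needs $O(K)$ iterations under the RIP. Similar bounds hold for CoSaMP and subspace pursuit [4].

Mukhopadhyay and Chakraborty [5] proposed regularized HTP (RHTP), in which the selection step also uses the gradient of a penalty $\sum_j\gamma_jg_j(x_j)$. They give a bound of $cK$ iterations in which $c$ decreases as the least curvature of the penalty grows, and they conclude that RHTP is faster than HTP at the same step size. This is a comparison of two upper bounds. It leaves open how much a regularizer can gain, whether more regularization means fewer iterations, and whether a good regularizer can be found.

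In this paper we answer these questions in the worst case, under the assumptions of Section II. These allow the step sizes of [5] and require a small restricted isometry constant. We first observe that no regularizer lowers the worst-case count, while on a single instance the gain or the loss can be a factor $K/2$.

Our main result concerns the count $N(\gamma)$ obtained with one penalty $g$ and one weight $\gamma$. For $n\ge K^2$, the largest possible number of discontinuities of $N(\gamma)$ is

$$K^{(1-\theta+o(1))K},\qquad \theta=\frac{\ln K}{\ln n}.$$

For example, when $n=K^2$ the count can alternate between about $K/2$ and $K$ as many as $K^{K/2-o(K)}$ times. The proof builds an instance on which RHTP reads almost $\log_2K$ bits of its own weight per iteration and stores them in the wrongly selected indices. Every iteration uses up one place in the support, so reading competes with storage, and the balance between them gives the exponent. The same construction shows that the best attainable count is NP-hard to approximate within $K^{1-\epsilon}$, even when $x^\star$ is known. It also gives the pseudo-dimension of tuning $\gamma$, with its leading constant.

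The closest earlier result is that of Mairal and Yu [6], who proved that the Lasso path in $p$ variables has $(3^p+1)/2$ segments in the worst case. Sharma [7] uses their path to prove hardness of tuning the Lasso parameter for validation error. Those results concern the minimizer of a convex program. Here the output is always $x^\star$, the matrix is almost an isometry, and only the running time changes.

Gupta and Roughgarden [8] introduced pseudo-dimension to the study of algorithm tuning, and Balcan *et al.* [9] showed that it can be large for a single parameter. Reading a real parameter digit by digit is the bit extraction technique of Bartlett *et al.* [10], recently applied to general tuning problems in [11], [12]. Our contribution is to carry it out inside RHTP under the RIP, at a rate that we prove optimal. We know of no earlier bounds of these kinds for HTP or RHTP. Counting supports gives only $K\binom nK$ discontinuities, whose logarithm is too large by a factor of about $1/\theta$.

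## II. Preliminaries

RHTP starts from $x^0=0$ and $\Lambda^0=\emptyset$. At iteration $k\ge1$, the set $\Lambda^k$ consists of the indices of the $K$ largest magnitudes in

$$x^{k-1}+\mu\Phi^t(y-\Phi x^{k-1})-\Gamma\nabla J(x^{k-1}),$$

where $J(x)=\sum_jg_j(x_j)$ and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$. Ties are broken by a fixed order of the indices. Then $x^k$ minimizes $\|y-\Phi x\|$ over the vectors supported in $\Lambda^k$.

**Definition 2.1 (Restricted isometry constant).** The constant $\delta_s$ is the least $\delta'\ge0$ such that $(1-\delta')\|x\|^2\le\|\Phi x\|^2\le(1+\delta')\|x\|^2$ for all $s$-sparse $x$.

The following notation and assumptions are in force throughout.

1. $[k]=\{1,\dots,k\}$, the superscript $t$ denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm.
2. Rational numbers $l\le0\le L<1$ and $0<\mu<1-L$ are fixed, and $\kappa=(1-l)/\mu$. A number $0<\delta<(3+2\kappa^2)^{-1/2}$ is also fixed, and may be arbitrarily small.
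3. A regularizer is *admissible* if $g_j\in\mathcal C^2$, $g_j'(0)=0$ and $l\le\gamma_jg_j''\le L$ for every $j$.
4. An *instance* is a pair $(\Phi,x^\star)$ in which $\delta_{3K}\le\delta$ and the support $\Lambda$ of $x^\star$ has size $K$. The number of rows is unrestricted, and $y=\Phi x^\star$.
5. The *iteration count* $N$ is the least $k$ with $\Lambda^k=\Lambda$, or equivalently with $x^k=x^\star$.
6. An even function $g\in\mathcal C^3$ with $g''(0)\ne0$ is fixed, together with $\bar\gamma>0$ such that $l\le\bar\gamma g''\le L$. For $\gamma\in I=[0,\bar\gamma]$, $N(\gamma)$ is the count when every coordinate carries the penalty $\gamma g$. Thus $N(0)$ is the count of HTP.
7. $D(n,K)$ is the largest number of discontinuities of $N(\gamma)$ on $I$, over all instances with $n$ columns, and $\theta=\ln K/\ln n$.

The condition $\mu(1+\delta_{2K})<(1-L)^2/(1-l)$ of [5] implies $\mu<1-L$. The penalties $(x^2+\epsilon^2)^{q/2}$ tested there satisfy item 6 for suitable $\bar\gamma$, $l$ and $L$. For $g(x)=x^2$, RHTP is HTP with step size $\mu/(1-2\gamma)$, so our results also apply to tuning the step size of HTP over an interval inside $(0,1)$.

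At iteration $k$, put $v=x^{k-1}+\Phi^t(y-\Phi x^{k-1})$. The second term vanishes on $\Lambda^{k-1}$ and the first vanishes off it. Hence RHTP ranks the indices by the *scores*

$$\omega_j|v_j|,\qquad \omega_j=\begin{cases}\mu,& j\notin\Lambda^{k-1},\\ 1-\gamma_jg_j'(v_j)/v_j\ \in[1-L,\,1-l],& j\in\Lambda^{k-1},\end{cases}\tag{1}$$

where the quotient is defined by continuity at $v_j=0$.

The first lemma combines Foucart's contraction argument [2] with a count in the spirit of [3].

**Lemma 2.1.** *On every instance and for every admissible regularizer, $N\le K$, and $|\Lambda^k\setminus\Lambda|\le K-k$ for $1\le k\le N$.*

*Proof.* See Appendix A-A. ∎

All our examples have the following form. Choose *levels* $\beta_k(j)$ for $k\in[K]$ and $k<j\le n$. Choose *couplings* $w_{ij}=w_{ji}$ that vanish if $i=j$ or $\min(i,j)\le K$. Let $H\ge1$ bound all their magnitudes. For small $\zeta>0$, let $\Phi$ be the $n\times n$ upper triangular matrix with unit diagonal and

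$$\Phi_{kj}=\zeta^2\beta_k(j)\quad(k\le K,\ j>k),\qquad \Phi_{ij}=-\zeta w_{ij}\quad(K<i<j).\tag{2}$$

Let $x^\star_k=\zeta^{4k}$ for $k\in\Lambda=[K]$. In estimates involving $\zeta$, the implied constants are polynomial in $nH$, and $\zeta$ is below the reciprocal of such a polynomial. These polynomials depend only on the data fixed above.

**Lemma 2.2.** *The matrix (2) satisfies $\|\Phi^t\Phi-\mathrm{Id}\|=O(\zeta)$. Suppose that $k\le K$ and $\Lambda^{k-1}=[k-1]\cup A$ with $A\subseteq\{k+1,\dots,n\}$. Then $|v_j|\ge x_k^\star/2$ for $j\le k$, and*

$$v_j=\zeta^2x_k^\star\Big(\beta_k(j)+\zeta\sum_{i\in A}w_{ij}\beta_k(i)+O(\zeta^2)\Big)\qquad(j>k).\tag{3}$$

*Proof.* See Appendix A-B. ∎

In this situation $\Lambda^k=[k]\cup A_k$, where $A_k$ consists of the $K-k$ indices $j>k$ with the largest *normalized scores* $s_j=\omega_j|v_j|/(\zeta^2x_k^\star)$. The lemma applies again at the next iteration provided that $k+1\notin A_k$.

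## III. Proposed Construction

### A. Roles of the columns

Fix a rational $a$ strictly between $1$ and $1-\bar\gamma g''(0)$, and put $\eta=(1-L-\mu)/(1-L+\mu)>0$. We specify the matrix (2) by giving every column $j>k$ a role from Table I at each iteration $k$. A column whose role is not mentioned is off.

**Table I. Roles at iteration $k$, with $A=A_{k-1}$**

| Role | Level $\beta_k(j)$ | Normalized score $s_j$ |
|---|---|---|
| forced | $2/\mu$ | at least $2-O(\zeta)$ |
| off | $1/(2-2l)$ | at most $1/2+O(\zeta)$ |
| held | $2/(1-L+\mu)$ | at least $1+\eta-O(\zeta)$ if $j\in A$, and $1-\eta+O(\zeta)$ otherwise |
| probe | $1/a$ | $\omega_j/a+O(\zeta^2)$ |
| candidate with offset $f$ | $(1+\zeta f_0)/\mu$ | $1+\zeta f(A)+O(\zeta^2)$ |

An *offset* is a function $f(A)=f_0+\sum_{i\in A}\lambda_i$. If $j$ is a candidate at iteration $k$ with this offset, we set $w_{ij}=w_{ji}=\lambda_i/(\mu\beta_k(i))$ whenever $\lambda_i\neq0$. All other couplings are zero. We obey three rules.

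1. A column is a candidate at most once, and is not selected before that iteration.
2. In the offset of $j$, $\lambda_i\ne0$ only if $i,j>K$, the column $i$ was a candidate earlier, and $i$ is now held or off.
3. A probe belongs to the current support and is never a candidate.

By these rules, probes have no couplings, and the only members of $A$ coupled to a current candidate are those in its own offset. The last column of Table I then follows from (1) and (3), uniformly over admissible regularizers. Since $v_j=O(\zeta^2)$ and $g\in\mathcal C^3$, a probe carrying the penalty $\gamma g$ has

$$s_j=\frac{1-\gamma g''(0)}{a}+O(\zeta^2).\tag{4}$$

We call $F=\{K+1,\dots,2K\}$ the *pool*. To *stall* at iteration $k$ is to force $K-k$ pool columns and leave all others off. If $k<K$ and $A_k\cap[K]=\emptyset$, then stalling at all later iterations gives $N=K$.

### B. An instance that reads the weight

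Let $T$ and $b\le h$ be positive integers, and put $R=2^b-1$. The instance will read $T$ digits of $b$ bits each and store up to $h$ bits per index. It will then test $M$ given clauses, each a disjunction of literals in $Tb$ Boolean variables. We assume

$$K\ge T+\lceil Tb/h\rceil+2^{b+1},\qquad n\ge(M+2)K+3T2^h.\tag{5}$$

Choose $R$-element sets $P_1,\dots,P_{T+1}\subseteq F$ with $P_s\cap P_{s+1}=\emptyset$. Let $\mathcal B_s$ be the partition of $[sb]$ into consecutive blocks of length $h$, the last possibly shorter, and put $\mathcal B_0=\mathcal B_{-1}=\emptyset$. The blocks of $\mathcal B_s\setminus\mathcal B_{s-1}$ are those containing a position beyond $(s-1)b$. There are at most two of them, and they occur in no earlier partition.

Outside $[2K]$ we reserve three kinds of columns:

- *challengers* $c_{s,r}$, for $s\in[T]$ and $r\in[R]$;
- *memory columns* $(B,u)$, for $B\in\bigcup_{s<T}\mathcal B_s$ and $u\in\{0,1\}^B$;
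- $K-T-2$ *blockers* for each clause.

There are at most $T2^h+2T2^h+MK$ of these, so (5) provides enough columns.

Let $d_1,\dots,d_s\in\{0,\dots,R\}$, and let $z\in\{0,1\}^{sb}$ be the concatenation of their $b$-bit expansions. A set $A$ *encodes* these digits, or the string $z$, if it consists of the challengers $c_{s,1},\dots,c_{s,d_s}$, the memory columns $(B,z_B)$ for $B\in\mathcal B_{s-1}$, and some pool columns. For $s=0$ this means $A\subseteq F$.

On such sets, every bit of $z$ is an additive function of $A$. For $p\le(s-1)b$, the bit $z_p$ is the number of columns $(B,u)\in A$ with $p\in B\in\mathcal B_{s-1}$ and $u_p=1$. A bit of the last digit has the form $\varphi(d_s)$ with $\varphi(0)=0$, and

$$\varphi(d_s)=\sum_{r:\,c_{s,r}\in A}\big(\varphi(r)-\varphi(r-1)\big).$$

Thus any affine function of the encoded bits defines an offset. The offsets in Table II are meant in this sense, and dist denotes Hamming distance.

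**Table II. Schedule of roles**

| Iteration | Roles |
|---|---|
| $1$ | Force $K-1$ pool columns, including $P_1$. |
| $s+1$, for $s\in[T]$ | (i) The columns of $P_s$ are probes. |
| | (ii) Each $c_{s,r}$ is a candidate with offset $\frac12-\sum_{i<s}d_i2^{(T-i)b}-r2^{(T-s)b}$. |
| | (iii) Each $(B,u)$ with $B\in\mathcal B_{s-1}\cap\mathcal B_{s-2}$ is held. |
| | (iv) Each $(B,u)$ with $B\in\mathcal B_{s-1}\setminus\mathcal B_{s-2}$ is a candidate with offset $1-2^{Tb+1}\mathrm{dist}(u,z_B)$. |
| | (v) Force $K-s-1-R-\lvert\mathcal B_{s-1}\rvert$ columns of $F\setminus P_s$, including $P_{s+1}$. |
| $T+2$ | The columns $T+3,\dots,K$ are candidates with offset $0$. The blockers of each clause are candidates with offset $\frac12$ minus the number of its literals that $z$ makes true. |
| later | Stall. |

By (5), the number in (v) lies between $R$ and $K-R$, so that choice is possible. All levels, couplings and offset coefficients are bounded by some $H$ of order $Tb\,2^{Tb}$.

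For integers $0\le\alpha<2^{Tb}$, define $\gamma^{(\alpha)}$ by

$$1-\gamma^{(\alpha)}g''(0)=a(1-\zeta\alpha).\tag{6}$$

These weights are strictly monotone in $\alpha$, and they lie in $I$ for small $\zeta$.

## IV. Theoretical Results

### A. Analysis of the possible speed-up

The first iteration does not depend on the regularizer, and $N\le K$ by Lemma 2.1. Two admissible regularizers can therefore differ by at most a factor $K/2$ on one instance. We begin with simple examples showing that this factor occurs in both directions.

**Theorem 4.1.** *Let $K\ge3$ and $n\ge3K$.*

1. *There is an instance on which $N=K$ for every admissible regularizer.*
2. *For any distinct $\gamma,\gamma'\in I$, there is an instance with $N(\gamma)=2$ and $N(\gamma')=K$. Either weight may be $0$.*

*Proof.* For the first part, stall at every iteration.

For the second part, choose $a$ strictly between $1-\gamma g''(0)$ and $1-\gamma'g''(0)$. If $1-\gamma g''(0)>a$, let $P=\{3,\dots,K\}$ and let $Q$ consist of $K-2$ pool columns. Otherwise interchange $P$ and $Q$. At iteration 1, force $P$ and one pool column outside $P\cup Q$. At iteration 2, make the columns of $P$ probes and those of $Q$ candidates with offset $0$. Stall afterwards.

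By (4), a weight $\tilde\gamma\in\{\gamma,\gamma'\}$ gives $A_2=P$ if $1-\tilde\gamma g''(0)>a$, and $A_2=Q$ otherwise. Hence $\gamma$ gives $A_2=\{3,\dots,K\}$, so $N(\gamma)=2$. The weight $\gamma'$ gives $A_2\subseteq F$, so $N(\gamma')=K$. ∎

### B. Analysis of the number of discontinuities

We first verify the construction of Section III-B.

**Theorem 4.2.** *Assume (5), and let $\zeta>0$ be below the reciprocal of a suitable fixed polynomial in $n2^{Tb}$. Then Table II defines an instance with the following properties, however ties are broken.*

1. *For every admissible regularizer, $A_{T+1}$ encodes some $z\in\{0,1\}^{Tb}$. If $z$ satisfies all the clauses then $N=T+2$, and otherwise $N=K$.*
2. *If all columns of $P_1\cup\dots\cup P_T$ carry the penalty $\gamma^{(\alpha)}g$, then $z$ is the binary expansion of $\alpha$. The other columns may carry any admissible penalties.*

*Proof.* Lemma 2.2 gives $\|\Phi^t\Phi-\mathrm{Id}\|\le\delta$. We show by induction on $s\in[T+1]$ that $A_s$ contains $P_s$ and encodes $s-1$ digits. This also shows that $A_s\cap[K]=\emptyset$ and that the three rules are respected, so that Table I applies at the next iteration. The case $s=1$ is immediate.

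Consider iteration $s+1$, where $s\le T$. There are $K-s-1$ places in $A_{s+1}$. The offsets of the challengers $c_{s,r}$ lie in $[\frac32-2^{Tb},-\frac12]$ and decrease by at least $1$ from each $r$ to the next.

Call a column *upper* if it is forced, or is held and belongs to $A_s$, or is a memory candidate with $u=z_B$. A memory candidate with $u=z_B$ has offset $1$. So every upper column beats every $c_{s,r}$. There is one upper memory column for each block of $\mathcal B_{s-1}$, and hence there are exactly $K-s-1-R$ upper columns.

Call a column *lower* if it is off, or is held and does not belong to $A_s$, or is a memory candidate with $u\ne z_B$. A memory candidate with $u\ne z_B$ has offset at most $1-2^{Tb+1}<-2^{Tb}$. So every lower column loses to every $c_{s,r}$.

The upper columns and the $R$ current challengers together number $K-s-1$, so no lower column is selected. An upper column can be outranked only by upper columns and probes. These also number $K-s-1$, so every upper column is selected. The remaining $R$ places go to probes and current challengers, and the selected challengers form an initial segment $c_{s,1},\dots,c_{s,d_s}$. Thus $A_{s+1}$ contains $P_{s+1}$ and encodes $d_1,\dots,d_s$. This completes the induction, which used no information about the scores of the probes.

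At iteration $T+2$ there are $K-T-2\ge1$ places. If $z$ satisfies all the clauses, every blocker has offset at most $-\frac12$. The columns $T+3,\dots,K$ then take all the places, and $N=T+2$. If some clause fails, its $K-T-2$ blockers have offset $\frac12$. Then $A_{T+2}\cap[K]=\emptyset$, and stalling gives $N=K$.

For the second part, (4) and (6) give every probe the score $1-\zeta\alpha+O(\zeta^2)$. Therefore $c_{s,r}$ beats all $R$ probes if

$$\alpha\ge\sum_{i<s}d_i2^{(T-i)b}+r2^{(T-s)b},$$

and it loses to all of them otherwise. So it is selected exactly when this inequality holds. By induction on $s$, the number $d_s$ is the $s$-th digit of $\alpha$ in base $2^b$. ∎

We now present the main theorem.

**Theorem 4.3.** *Under the assumptions of Section II, the following hold.*

1. *For $n>K\ge2$, $\;D(n,K)\le K^2(2e)^KK^{(1-\theta)K}$.*
2. *As $K\to\infty$, uniformly in $n\ge K^2$,*
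$$D(n,K)=K^{(1-\theta+o(1))K}.$$
*The lower bound is attained by an instance with $o(n)$ rows, on which $N(\gamma)$ alternates between $K$ and a smaller value of the form $(1-\theta+o(1))K$.*
3. *For $K\ge16$ and $n\ge12K$, $\;\ln D(n,K)=\Theta\big(K\ln\min\{K,n/K\}\big)$.*

*Proof.* 1) Fix an instance and a current support $S$ of size $K$. Then $v$ does not depend on $\gamma$. Since $g$ is even, the score of $j\in S$ is $|v_j|-\gamma g'(|v_j|)$. This is affine in $\gamma$ and strictly increasing in $|v_j|$. The scores outside $S$ are constant.

Hence the rankings inside $S$ and outside $S$ do not depend on $\gamma$. The next support is determined by the number of exchanged indices, so $S$ has at most $K+1$ successors. The weights leading to a given successor are described by affine inequalities and form an interval. Thus $S$ divides $I$ into intervals using at most $K$ dividing points.

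For $1\le k<K$, let $\mathcal S_k$ be the family of supports $\Lambda^k$ that occur for some $\gamma$ with $N(\gamma)>k$. If a weight is not a dividing point of any member of these families, the whole run is constant near that weight. So $N(\gamma)$ has at most $K\sum_k|\mathcal S_k|$ discontinuities.

Since $\Lambda^1$ does not depend on $\gamma$, we have $|\mathcal S_k|\le(K+1)^{k-1}\le2^KK^k$. Lemma 2.1 gives a second bound,

$$|\mathcal S_k|\le2^K\sum_{j\le K-k}\binom nj\le2^K\Big(\frac nK\Big)^{K-k}\sum_{j\ge0}\frac{K^j}{j!}=(2e)^K\Big(\frac nK\Big)^{K-k}.$$

Take the geometric mean of these bounds with weights $1-\theta$ and $\theta$. Because $(n/K)^\theta=K^{1-\theta}$, this gives $|\mathcal S_k|\le(2e)^KK^{(1-\theta)K}$, and the first part follows.

2) Put

$$b=\Big\lfloor\log_2\frac{K}{6\ln K}\Big\rfloor,\qquad h=\Big\lfloor\log_2\frac{n}{6K\ln K}\Big\rfloor,\qquad T=\Big\lfloor\frac{(K-2^{b+1}-1)h}{h+b}\Big\rfloor.\tag{7}$$

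For large $K$ we have $1\le b\le h$. Moreover, (5) holds with $M=1$ and with $n_0=\lfloor n/\ln K\rfloor$ in place of $n$. Uniformly in $n\ge K^2$, we have $b\sim\log_2K$, $h\sim\log_2(n/K)$ and $2^b=o(K)$. Consequently,

$$T=(1-\theta+o(1))K,\qquad 2^{Tb}=K^{(1-\theta+o(1))K}.$$

Apply Theorem 4.2 with $n_0$ columns and the single clause "$z_{Tb}=1$". Then $N(\gamma^{(\alpha)})$ equals $T+2$ for odd $\alpha$ and $K$ for even $\alpha$. The closed intervals with endpoints $\gamma^{(2i)}$ and $\gamma^{(2i+1)}$ are disjoint, and each contains a discontinuity. This gives at least $2^{Tb-1}$ discontinuities.

Finally, take the direct sum of $\Phi$ with a matrix that has $n-n_0$ columns, $O(K\ln n)$ rows and $\delta_{3K}\le\delta$. Such matrices exist for every fixed $\delta>0$ [1, Ch. 9]. The direct sum also has $\delta_{3K}\le\delta$. The new columns have score zero and do not alter any run before recovery. The number of rows is $n_0+O(K\ln n)=o(n)$.

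3) The upper bound follows from the first part, since $(1-\theta)\ln K\le\ln\min\{K,n/K\}$. For the lower bound, use the clause "$z_{Tb}=1$" with $T=\lfloor K/4\rfloor$ and $b=h=\lfloor\log_2\min\{K/8,\,n/(6K)\}\rfloor$. These values satisfy (5) and give at least $2^{Tb-1}$ discontinuities. ∎

### C. Analysis of the cost of choosing a regularizer

Every admissible regularizer is within a factor $K/2$ of the best one. The next theorem shows that, unless P = NP, no polynomial time algorithm estimates the best count much more accurately than this.

**Theorem 4.4.** *Fix $\epsilon\in(0,1)$. Given a rational instance $(\Phi,x^\star)$, written in binary and satisfying $\|\Phi^t\Phi-\mathrm{Id}\|\le\delta$, it is NP-hard to distinguish the following two cases.*

1. *Some $\gamma\in I$ has $N(\gamma)\le K^\epsilon$, and the same count is attained with the penalty $g$ and some coordinate weights $\gamma_j\in\{0,\bar\gamma\}$.*
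2. *Every admissible regularizer has $N=K$.*

*Proof.* Take a 3-CNF formula with $T$ variables and $M$ clauses. Put

$$b=h=1,\qquad K=(2T+4)^{\lceil1/\epsilon\rceil},\qquad n=(M+2)K+6T,$$

and let $P_1,\dots,P_{T+1}$ be distinct singletons. Then (5) holds and $T+2\le K^\epsilon$. In Theorem 4.2 we may take $\zeta=2^{-p}$ with $p=O(T+\ln n)$. The entries of $\Phi$ and $x^\star$ are then rational numbers of polynomial length, computable in polynomial time.

If the formula is unsatisfiable, the first part of Theorem 4.2 gives the second case. If the binary expansion of $\alpha$ satisfies the formula, then $N(\gamma^{(\alpha)})=T+2$.

It remains to treat the weights in $\{0,\bar\gamma\}$. By (4) and the choice of $a$, one of these two weights puts the score of a probe above $1$ by a fixed amount, and the other puts it below $1$ by a fixed amount. For the probe in $P_s$, they give $d_s=0$ and $d_s=1$ respectively. The probes are distinct, so these weights can produce any string $z$, including a satisfying one. ∎

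One may instead wish to learn the weights from sample instances. A class of regularizers *shatters* $d$ instances if there are thresholds $\tau_1,\dots,\tau_d$ such that the events $N_i\le\tau_i$ occur in all $2^d$ patterns, where $N_i$ is the count on the $i$-th instance. The largest such $d$, for given $n$ and $K$, is the *pseudo-dimension* of the class. It is the quantity from which sample size guarantees for tuning are usually derived [8], [9].

**Theorem 4.5.** *Under the assumptions of Section II, the following hold for the penalty $g$.*

1. *As $K\to\infty$, uniformly in $n\ge K^2$, the class with one common weight in $I$ has pseudo-dimension $(1-\theta+o(1))K\log_2K$.*
2. *For $K\ge6$ and $n\ge6K$, the class with coordinate weights in $I^n$ has pseudo-dimension at least $\lfloor n/2\rfloor(\lfloor K/2\rfloor-2)$ and at most $O(nK\ln n)$.*

*Proof.* 1) Use the parameters (7). For each $p\in[Tb]$, build the instance with the single clause "$z_p=1$", using a common $\zeta$. By Theorem 4.2, the weights $\gamma^{(\alpha)}$ shatter these $Tb$ instances with the thresholds $T+2$.

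Conversely, the discontinuities of $d$ instances split $I$ into at most $2dD(n,K)+1$ points and intervals, on each of which all the counts are constant. Shattering requires $2^d\le2dD(n,K)+1$, so Theorem 4.3 gives the matching bound.

2) Take $b=h=M=1$ and $T=\lfloor K/2\rfloor-2$, which satisfy (5). Let the sets $P_s$ alternate between two columns. Choose $\lfloor n/2\rfloor$ disjoint pairs in $[n]$. For each pair and each $p\in[T]$, take the instance with the clause "$z_p=1$" and permute its coordinates so that its two probes occupy that pair.

Give both members of the $i$-th pair the weight $\gamma^{(\alpha_i)}$. By the second part of Theorem 4.2, the instance indexed by $(i,p)$ has $N=T+2$ exactly when the $p$-th bit of $\alpha_i$ is $1$. So these instances are shattered.

For the upper bound, the run on one instance is determined by the signs of at most $n^{K+2}$ affine functions of the weights, one for each support and each pair of scores. Any $q$ affine functions on $\mathbb R^n$ have at most $(2q+1)^n$ sign patterns. Hence $2^d\le(2dn^{K+2}+1)^n$, which gives $d=O(nK\ln n)$. ∎

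## V. Scope of the Results

The examples can be placed inside the step size window of [5], which is

$$\frac{(1-1/\sqrt3)(1-l)}{1-\delta_{3K}}<\mu<\frac{(1-L)^2}{(1-l)(1+\delta_{2K})}.$$

One such choice is $g(x)=x^2$, $\bar\gamma=0.1$, $l=0$, $L=0.2$, $\mu=0.6$ and $\delta=0.05$. The hypotheses of [5] therefore imply neither a smaller worst-case count than that of HTP nor a comparison on each instance.

Our signals have a large dynamic range, and an exponential range is unavoidable when $N=K$. Indeed, (8) below shows that $N=K$ forces $\|x^\star\|/\min_{j\in\Lambda}|x_j^\star|\ge2^{(K-1)/2}$.

The results are worst-case statements. The matrices are specially built and have at least $2K$ rows, and those of Theorem 4.3(2) have far more than $K\ln n$. The oscillation takes place in a short interval of weights. Nothing here contradicts the Gaussian simulations of [5], and the number of discontinuities for a Gaussian matrix remains open. So does the logarithmic gap in Theorem 4.5(2).

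## Appendix A. Proof of Lemmas

### A. Proof of Lemma 2.1

Let $u_k=\|x^\star_{\Lambda\setminus\Lambda^k}\|$ and $d=x^k-x^\star$, and let $v$ be the vector used at iteration $k+1$. Then $v-x^\star=(\mathrm{Id}-\Phi^t\Phi)d$. By the RIP, $\|(v-x^\star)_S\|\le\delta\|d\|$ whenever $|S\cup\Lambda\cup\Lambda^k|\le3K$. On $S=\Lambda^k$ we have $v=x^k$, so

$$\|d\|^2\le\delta^2\|d\|^2+u_k^2.$$

The sets $U=\Lambda\setminus\Lambda^{k+1}$ and $V=\Lambda^{k+1}\setminus\Lambda$ have equal size, and every score on $V$ is at least every score on $U$. By (1), $\|v_U\|\le\kappa\|v_V\|$. Since $x^\star_V=0$,

$$u_{k+1}\le\|(v-x^\star)_U\|+\kappa\|(v-x^\star)_V\|\le\sqrt{1+\kappa^2}\,\delta\|d\|\le\frac{\sqrt{1+\kappa^2}\,\delta}{\sqrt{1-\delta^2}}\,u_k.$$

The assumption $\delta^2(3+2\kappa^2)<1$ now gives

$$2u_{k+1}^2<u_k^2\qquad\text{whenever }u_k>0.\tag{8}$$

Let $\xi_1\le\dots\le\xi_K$ be the nonzero magnitudes of $x^\star$, and put $\sigma_p=\xi_1^2+\dots+\xi_p^2$, with $\sigma_0=0$. Let $q_k$ be the largest $p\le K$ such that $\sigma_p\le2u_k^2$. Then $|\Lambda\setminus\Lambda^k|\le q_k$.

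Suppose that $u_k>0$, and let $p$ be the largest rank of an entry missed by $\Lambda^k$. Then $\xi_p^2\le u_k^2\le\sigma_p$. By (8), the number $q=q_{k+1}$ is less than $p$. Therefore

$$\sigma_{q+1}=\sigma_q+\xi_{q+1}^2\le2u_{k+1}^2+\xi_p^2\le2u_k^2,$$

so $q_k\ge q_{k+1}+1$. It follows that $0\le q_k\le K-k$ for all $k\le N$. This proves both claims, since $|\Lambda^k\setminus\Lambda|=|\Lambda\setminus\Lambda^k|$ for $k\ge1$. ∎

### B. Proof of Lemma 2.2

The first claim follows from $\|\Phi-\mathrm{Id}\|\le nH\zeta$.

Write $x=x^{k-1}$. The restriction of $x^\star$ to $[k-1]$ is feasible in the least squares problem on $\Lambda^{k-1}$. Comparing residuals gives $\|x-x^\star\|\le2x_k^\star$ for small $\zeta$. Hence $v-x^\star=(\mathrm{Id}-\Phi^t\Phi)(x-x^\star)$ has norm $O(\zeta)x_k^\star$, which proves the claim for $j\le k$.

The first $k-1$ columns of $\Phi$ span the first $k-1$ coordinate vectors, so the residual $y-\Phi x$ vanishes in the first $k-1$ rows. Let $\tilde\Phi$ be the submatrix with rows $k,\dots,n$ and columns $k+1,\dots,n$. Let $\tilde y$ be the restriction of $y$ to these rows, and let $\tilde x$ and $\tilde v$ be the restrictions of $x$ and $v$ to these columns. Since $x_k=0$, the remaining part of the residual is $\tilde y-\tilde\Phi\tilde x$.

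Triangularity and the choice of $x^\star$ give $\tilde y=x_k^\star(e_k+O(\zeta^4))$, where $e_k$ is the coordinate vector of row $k$. With $W=(w_{ij})_{i,j>k}$, equation (2) yields

$$c:=\tilde\Phi^t\tilde y=\zeta^2x_k^\star\big(\beta_k+O(\zeta^2)\big),\qquad \tilde\Phi^t\tilde\Phi=\mathrm{Id}-\zeta W+O(\zeta^2).$$

Consequently,

$$\tilde v=\tilde x+\tilde\Phi^t(\tilde y-\tilde\Phi\tilde x)=c+\big(\zeta W+O(\zeta^2)\big)\tilde x.\tag{9}$$

The vector $\tilde x$ equals $\tilde v$ on $A$ and vanishes elsewhere. So (9) gives first $\|\tilde x\|\le2\|c\|$, and then $\tilde x_i=\zeta^2x_k^\star(\beta_k(i)+O(\zeta))$ for $i\in A$. Substituting this into (9) proves (3). ∎

## References

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[2] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, 2011.

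[3] J.-L. Bouchot, S. Foucart, and P. Hitczenko, "Hard thresholding pursuit algorithms: number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, no. 2, 2016.

[4] S. Satpathi and M. Chakraborty, "On the number of iterations for convergence of CoSaMP and subspace pursuit algorithms," arXiv:1404.4927.

[5] S. Mukhopadhyay and M. Chakraborty, "Modified hard thresholding pursuit with regularization assisted support identification," arXiv:2006.01436, 2020.

[6] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[7] D. Sharma, "Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms," arXiv:2611.41887, 2026.

[8] R. Gupta and T. Roughgarden, "A PAC approach to application-specific algorithm selection," *SIAM J. Comput.*, vol. 46, no. 3, 2017.

[9] M.-F. Balcan, V. Nagarajan, E. Vitercik, and C. White, "Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems," in *Proc. COLT*, 2017.

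[10] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019. The technique goes back to P. L. Bartlett, V. Maiorov, and R. Meir, *Neural Computation*, vol. 10, 1998.

[11] T. Q. Le, A. T. Nguyen, and V. A. Nguyen, "Provably data-driven multiple hyper-parameter tuning with structured loss function," arXiv:2602.02406, 2026.

[12] A. T. Nguyen and V. A. Nguyen, "Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function," arXiv:2608.17343, 2026.
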